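# THE VALUE OF RE-ROUTING IN THE ROBUST VEHICLE ROUTING PROBLEM WITH TIME WINDOWS

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** robust optimization; budget uncertainty; adaptivity gap; vehicle routing problem; time windows; Dilworth's theorem.

**ABSTRACT:** Robust routing models with time windows usually fix the routes before any delay is observed. We compare the fleet they need with that of a dispatcher who may re-route every vehicle in real time. The vehicles are identical, start from a common origin, may pass through nodes without serving them, and each has its own continuous uncertainty budget. Let $W$ bound the ratio between nonzero travel time deviations. We show that re-routing is worth exactly a factor $1+\ln W$ in the budget, in the following sense. If the dispatcher withstands a budget $B>(1+\ln W)\Gamma$, then fixed routes withstand the budget $\Gamma$ with $O(\log n)$ times as many vehicles, for $n$ customers with arbitrary windows on an arbitrary network. In the set covering relaxation the factor is constant. The constants depend only on $W$ and $B/\Gamma$. If $B<(1+\ln W)\Gamma$, the factor can be $n$. When delays occur only during service and $\Gamma\ge1$, the threshold drops to $B=\Gamma$. Above it, the factor is independent of $n$, and its worst case is $\Theta(\log W)$ for fixed budgets $B>\Gamma\ge 2$.

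## 1. Introduction

This paper measures what is lost by fixing routes in advance in the *vehicle routing problem with time windows* (VRPTW) under uncertain travel times. Agra, Christiansen, Figueiredo, Hvattum, Poss and Requejo [1] model this problem, motivated by ship routing, as a robust program with recourse in the sense of [3]. Routes are first-stage decisions, and only arrival times respond to delays. An operator can do more: when a ship is late, its next cargo can be handed to another ship. The model of [1] is therefore a restriction of a multistage problem with integer recourse, and one would like to know how severe the restriction is.

Later work has improved the formulations [18] and studied the complexity [19] of the model with fixed routes. Comparisons between static and adaptive decisions have been made mostly in other settings. [4] bound the loss of static solutions in two-stage programs with an uncertain right-hand side. For stochastic orienteering with a single deadline, the adaptivity gap is at most doubly logarithmic in the horizon [15] and is not constant [2]. It is polynomial for the asymmetric a priori traveling salesman problem [8].

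The closest works are [9] and [14]. The first compares static and adaptive makespans on parallel machines, with bounds for two machines under budget uncertainty. The second studies the complexity of the game between one traveler and an adversary who delays a limited number of connections. We know of no earlier bound for a fleet with time windows.

Let $F(\Gamma)$ be the smallest number of fixed routes that are feasible under the budget polytope of [6] with budget $\Gamma$ per vehicle. Let $R(B)$ be the smallest fleet that suffices under budget $B$ when re-routing is unrestricted. Unlike [1], we minimize the fleet size, take the vehicles to be identical, and let them pass through a node without serving it.

Our first result locates a sharp threshold. Suppose that the nonzero deviations differ by a factor of at most $W$, and let $0<\varepsilon\le1$. If $B\ge(1+\varepsilon)(1+\ln W)\Gamma$, then the set covering relaxation of $F(\Gamma)$ is $O(\varepsilon^{-3}(1+\ln W))\,R(B)$. Hence a constant multiple of the dispatcher's fleet serves 99% of the $n$ customers on fixed routes, and a further factor $O(\log n)$ serves them all. If $B<(1+\ln W)\Gamma$, one re-routed vehicle can do the work of $n$ fixed routes.

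The difficulty is that an adversary can spend its budget only once, whereas a fixed route must withstand the whole budget on each of its stretches. Playing against the dispatcher therefore yields routes that are robust only locally. We assemble them through an approximate version of Dilworth's theorem for time windows, which may be of independent interest.

Our second result concerns delays that arise only during service, such as port congestion, with $\Gamma\ge1$. Here $B\ge(1+\varepsilon)\Gamma$ already gives $F(\Gamma)=O(\varepsilon^{-3}\log(2\Gamma W))\,R(B)$, with no dependence on $n$. For fixed $\varepsilon$, the routes are obtained in polynomial time from a solution of the deterministic problem.

Several ingredients are borrowed. The truncated travel times come from [5], layering by longest chains from [17], and the use of Dilworth's theorem [11] for fleet sizing goes back to the tanker problem of [10]. Grouping windows by length and shifting schedules is standard, see [13]. The constant $1+\ln W$ is familiar from online knapsack [20], and our lower bound adapts the increasing price sequences used there and in one-way trading [12].

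Section 2 defines the two models and Section 3 develops three tools. Section 4 establishes the threshold, Section 5 treats port delays, and Section 6 concludes. One counting argument and the remaining examples are in the appendices.

## 2. Fixed routes and re-routing

Let $G=(N,A)$ be a directed graph with an origin $o$ and a set $N^*\subseteq N\setminus\{o\}$ of $n$ customers. Customer $j$ has a window $[a_j,b_j]\subset\mathbb R_+$ of length $\ell_j=b_j-a_j$, and we set $a_o=0$. Arc $e$ has a nominal time $\bar t_e\ge0$ and a deviation $\hat t_e$. We choose the unit of time so that
$$\hat t_e\in\{0\}\cup[1,W],\qquad e\in A.$$
No symmetry or triangle inequality is assumed.

All vehicles are at $o$ at time $0$. They may wait at nodes and pass through customers without serving them. Service durations are included in the arcs. A *leg* is one traversal of an arc $e$, and it takes time $\bar t_e+\delta\hat t_e$ for some $\delta\in[0,1]$. Under budget $\gamma$, the values $\delta$ on the legs of each vehicle add up to at most $\gamma$.

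For a walk $P$, let $\nu_P(u)$ be the number of its legs with $\hat t_e>u$. The largest total delay on $P$ is obtained by spending the budget on the largest deviations, and equals
$$D_\gamma(P)=\int_0^\infty\min\{\gamma,\nu_P(u)\}\,du. \tag{1}$$
We write $T_\gamma(P)=\bar t(P)+D_\gamma(P)$. We fix a real number $\Gamma>0$ and abbreviate $T_\Gamma$ to $T$. The function $T$ is nonnegative and subadditive under concatenation of walks.

For $\theta\ge0$, let $t^\theta(P)$ be the sum of $\bar t_e+(\hat t_e-\theta)^+$ over the legs of $P$. By (1),
$$T(P)\le t^\theta(P)+\Gamma\theta. \tag{2}$$

**2.1. Fixed routes.** A *route* is a walk from $o$ on which visits to distinct customers are marked as services. The vehicle waits at a marked customer if it is early. The route is *robust* if all services start on time for all delays within budget $\Gamma$. Let $P_{ij}$ be the part of the walk from $i$ to $j$. As in [7, 1], robustness is equivalent to
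$$a_i+T(P_{ij})\le b_j \tag{3}$$
for every marked $j$ and every $i$ that is an earlier marked customer or the start $o$.

A set of customers is *robust* if some robust route serves it. Subsets of robust sets are robust.

Let $F(\Gamma)$ be the smallest number of robust sets that cover $N^*$, and let $F^*(\Gamma)$ be the value of the linear relaxation of this set covering problem. Greedy covering serves all but a fraction $\alpha$ of the customers with $\lceil F^*(\Gamma)\ln(1/\alpha)\rceil$ routes. By [16], it also gives
$$F(\Gamma)\le(1+\ln n)F^*(\Gamma). \tag{4}$$

**2.2. Re-routing.** A *policy* decides, from the history of the whole fleet, whether a vehicle standing at a node waits, serves that node, or starts a leg. It is *feasible for budget $B$* if, whatever delays occur within that budget, it serves each customer once, inside its window, using finitely many legs. Let $R(B)$ be the smallest fleet that has such a policy. Clearly $F(0)\le R(B)\le F(B)$.

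Our upper bounds hold even if the delay of a leg is revealed as soon as the leg starts. The policies in our examples only observe delays as they elapse.

## 3. Tools for robust covering

**3.1. A delay rule.** An adversary cannot wait for the largest deviations of a walk, because the policy chooses the walk in response to the delays. The following rule, which we call the *$\gamma$-rule*, attains the worst case on every prefix without knowing the later legs.

**Lemma 1.** *Let $P_k$ consist of the first $k$ legs $e_1,\dots,e_k$ of a walk, and delay leg $k$ by $z_k=D_\gamma(P_k)-D_\gamma(P_{k-1})$. Then:*

*(a) $0\le z_k\le\hat t_{e_k}$, and the budget consumed is at most $(1+\ln W)\gamma$;*

*(b) the travel time of $P_k$ is $T_\gamma(P_k)$;*

*(c) if $\nu_{P_m}(\theta)\le\gamma$, then $z_k\ge(\hat t_{e_k}-\theta)^+$ for all $k\le m$.*

*Proof:* By (1), $z_k=\int_0^\infty h_k(u)\,du$, where
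$$h_k(u)=\min\{\gamma,\nu_{P_k}(u)\}-\min\{\gamma,\nu_{P_{k-1}}(u)\}.$$
This function takes values in $[0,1]$ and vanishes for $u\ge\hat t_{e_k}$. Moreover $\sum_kh_k(u)\le\gamma$. Since $0\le u<\hat t_{e_k}$ implies $\max\{1,u\}\le\hat t_{e_k}$,
$$\sum_{k:\,\hat t_{e_k}>0}\frac{z_k}{\hat t_{e_k}}\le\int_0^W\frac{\gamma\,du}{\max\{1,u\}}=(1+\ln W)\gamma.$$
This proves (a), and (b) follows by telescoping. In case (c), $h_k(u)=1$ for $\theta\le u<\hat t_{e_k}$. ∎

This already settles the problem without release times.

**Proposition 1.** *If $a_j=0$ for all $j$ and $B\ge(1+\ln W)\Gamma$, then $F(\Gamma)\le R(B)$.*

*Proof:* Run a feasible policy and apply the $\Gamma$-rule to each vehicle. The resulting routes satisfy $T(P_{ij})\le T(P_{oj})\le b_j$, which is (3). ∎

With release times this argument fails. A delay suffered early may be absorbed by waiting, and then it says nothing about the constraints (3) that start later.

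**3.2. From local covers to global covers.** Let $L>0$. We call a set $X$ of customers *$L$-concurrent* if
$$a_i+T(P)>a_j-L\qquad\text{for all } i,j\in X \text{ and all walks } P \text{ from } i \text{ to } j.$$
These sets play the role of antichains. Every singleton is $L$-concurrent.

**Proposition 2.** *Let $Y$ be a set of customers whose windows are shorter than $L$. If every $L$-concurrent subset of $Y$ can be covered by $\kappa$ robust sets, then $Y$ has a fractional cover by robust sets of value at most $168\kappa$.*

*Proof:* Let $w\ge0$ be weights on $Y$ such that $w(S)\le1$ for every robust $S\subseteq Y$. By linear programming duality, it suffices to show that $w(Y)\le168\kappa$.

*Potentials.* Say that a robust route *reaches $j$ by time $x$* if its walk ends at $j$, marked or not, and $a_i+T(P_{ij})\le x$ for $i=o$ and for every marked $i$. Let $f_j(k)$, for $k\in\mathbb Z$, be the largest weight of a robust route that serves only customers of $Y$ and reaches $j$ by time $a_j+kL$. Set $f_j(k)=0$ if there is no such route. Then $f_j$ is nondecreasing with values in $[0,1]$.

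Appending a walk $P$ from $i$ to $j$ and using subadditivity shows that, for any integer $m$,
$$a_i+T(P)\le a_j+mL\quad\Longrightarrow\quad f_j(k+m)\ge f_i(k)\ \text{ for all } k. \tag{5}$$
By (3), this applies with $m=1$ whenever $i$ precedes or equals $j$ on a robust route serving customers of $Y$.

Suppose that a robust route serves $S\subseteq Y$, with first customer $i$ and last customer $j$. We claim that
$$f_j(1)\ge f_i(-1)+w(S). \tag{6}$$
If no route reaches $i$ by time $a_i-L$, then the route of $S$, stopped at $j$, proves the claim. Otherwise take a route attaining $f_i(-1)$ and append the part of the route of $S$ from $i$ to $j$.

Every customer $h$ marked on the first part has $a_h\le a_i-L$, hence $b_h<a_i$. Every $q\in S$ has $b_q\ge a_i$. So no customer is marked twice. For such $h$, or for $h=o$, and for $q\in S$,
$$a_h+T(P_{hq})\le a_i+T(P_{iq})\le b_q.$$
The combined route is thus robust and reaches $j$ by time $b_j<a_j+L$. This proves (6).

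*Smoothing.* Define
$$g_j(k)=\sum_{m\in\mathbb Z}2^{-|m|}f_j(k+m)\in[0,3],\qquad \Delta_j=g_j(1)-g_j(0).$$
Implication (5) remains true for $g$. For $S,i,j$ as above, we have $f_j(m+1)\ge f_i(m-1)$ for every $m$, with a surplus of at least $w(S)$ at $m=0$. Therefore
$$g_j(1)\ge g_i(-1)+w(S). \tag{7}$$
Since
$$g_j(k+1)-g_j(k)=\sum_p2^{-|p-k|}\big(f_j(p+1)-f_j(p)\big),$$
consecutive increments of $g_j$ differ by a factor of at most $2$. Singletons of $Y$ are robust by hypothesis, so (7) shows that $\Delta_j>0$ whenever $w_j>0$.

*Level sets.* For $r\in[0,3]$, let
$$X_r=\{j\in Y: g_j(0)\le r<g_j(1)\}.$$
This set is $L$-concurrent. Otherwise (5) with $m=-1$ would give $g_j(0)\ge g_i(1)>r$ for some $i,j\in X_r$.

For $j\in X_r$, the bound on consecutive increments yields
$$g_j(1)\le r+\Delta_j,\qquad g_j(2)\ge r+\Delta_j/2,\qquad g_j(3)\le r+7\Delta_j,$$
$$r-3\Delta_j\le g_j(-1)\le r-\Delta_j/2,\qquad g_j(-2)\ge r-7\Delta_j.$$
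Let $S\subseteq X_r$ be robust, and let $p$ precede $q$ on its route. From $g_q(3)\ge g_p(2)$ we get $\Delta_p\le14\Delta_q$. From $g_q(-1)\ge g_p(-2)$ we get $\Delta_q\le14\Delta_p$. If $i$ and $j$ are the first and last customers of $S$, then (7) gives
$$w(S)\le\Delta_j+3\Delta_i\le56\min_{q\in S}\Delta_q.$$
Hence $\sum_{q\in S}w_q/\Delta_q\le56$. Since $X_r$ is covered by $\kappa$ such sets,
$$w(Y)=\int_0^3\sum_{j\in X_r}\frac{w_j}{\Delta_j}\,dr\le168\kappa.\qquad∎$$

The proof does not use the particular form of the budget polytope. It only needs $T$ to be nonnegative and subadditive.

**3.3. Splitting a schedule.** The last tool turns a schedule for the times $t^\theta$ into a few groups that satisfy (3) between customers.

**Lemma 2.** *Let $\theta\ge0$, $0<\eta\le1$ and $U=\Gamma\max\{\theta,1\}$. Suppose that a walk visits a set $S$ of customers with $\ell_j\ge(1+\eta)\Gamma\theta$. Suppose also that there are times $s_j\in[a_j,b_j]$ with $t^\theta(P_{ij})\le s_j-s_i$ whenever $i$ precedes $j$. Then $S$ splits into at most $\lceil2/\eta\rceil+1$ groups such that (3) holds whenever $i$ precedes $j$ in the same group. If all windows in $S$ are shorter than $2U$, these pairs also satisfy*
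$$t^\theta(P_{ij})\le b_j-b_i+\eta U. \tag{8}$$

*Proof:* The customers with $b_j-s_j\ge2U$ form one group, which is empty if all windows are shorter than $2U$. In this group, (2) gives $a_i+T(P_{ij})\le s_j+U\le b_j$.

Group the other customers by the value of $\lfloor(b_j-s_j)/(\eta U)\rfloor$. Within a group, $s_j-s_i\le b_j-b_i+\eta U$, which proves (8). If $\theta\ge1$, then $U=\Gamma\theta$, and (2) and (8) give
$$a_i+T(P_{ij})\le b_j-\ell_i+(1+\eta)\Gamma\theta\le b_j.$$
If $\theta=0$, then $a_i+T(P_{ij})\le s_i+t^0(P_{ij})\le s_j\le b_j$.

If $0<\theta<1$, group instead by the pair of conditions just used with $\Gamma\theta$ in place of $U$. This proves (3) with the stated number of groups. We claim and use (8) only for $\theta\in\{0\}\cup[1,\infty)$, and all applications of the lemma below have $\theta$ in that range. ∎

## 4. The threshold for general travel times

**Theorem 1.** *Let $\Gamma>0$ and $W\ge1$, and consider the model of Section 2.*

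*(a) There is an absolute constant $C$ such that, if $0<\varepsilon\le1$ and $B\ge(1+\varepsilon)(1+\ln W)\Gamma$, then every instance satisfies*
$$F^*(\Gamma)\le C\varepsilon^{-3}(1+\ln W)\,R(B),$$
$$F(\Gamma)\le C\varepsilon^{-3}(1+\ln W)(1+\ln n)\,R(B).$$

*(b) If $0\le B<(1+\ln W)\Gamma$, then for every $n$ there is an acyclic instance with $n$ customers and all $a_j=0$ such that $R(B)=1$ and $F^*(\Gamma)=F(\Gamma)=n$.*

**4.1. Above the threshold.**

*Proof of (a):* Fix a policy with $K=R(B)<\infty$ vehicles, and put $\eta=\varepsilon/4$ and $\gamma=(1+4\eta)\Gamma$. By Lemma 1(a), the policy succeeds if each vehicle is undelayed up to some moment and follows the $\gamma$-rule from then on.

*Classes.* Let $M\ge0$ be the least integer with $(1+\eta)^M\ge W$. Assign each customer $j$ to the largest
$$\theta\in\{0,\,1,\,1+\eta,\,\dots,\,(1+\eta)^M\}$$
such that $(1+\eta)\Gamma\theta\le\ell_j$. Fix one value $\theta$ and its class $Y$. Write $\bar\theta=\max\{\theta,1\}$ and $U=\Gamma\bar\theta$. Unless $\theta=(1+\eta)^M$, we have
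$$\ell_j<(1+\eta)^2U\le(1+3\eta)U<2U,\qquad j\in Y. \tag{9}$$

Call a walk $P$ *heavy* if $\nu_P(\theta)>\gamma$. For $\theta=(1+\eta)^M$ no walk is heavy. Define
$$E(P)=\bar t(P)+\int_{\bar\theta}^\infty\min\{\gamma,\nu_P(u)\}\,du.$$
This function is subadditive, and every walk satisfies
$$E(P)\le t^\theta(P),\qquad T(P)\le E(P)+U. \tag{10}$$
A heavy walk has $\nu_P(u)>\gamma$ for all $u<\bar\theta$. When $\theta=0$, this is because nonzero deviations are at least $1$. Hence
$$E(P)=T_\gamma(P)-(1+4\eta)U\qquad\text{if } P \text{ is heavy}. \tag{11}$$
Put $p=\lceil3/\eta\rceil$ and $q=\lceil2/\eta\rceil+1$.

*Step 1: delays from the origin.* Run the policy with the $\gamma$-rule applied to every vehicle from the start. Let $Q_j$ be the walk from $o$ to the service of $j$. By Lemma 1(b),
$$T(Q_j)\le T_\gamma(Q_j)\le b_j. \tag{12}$$
Let $Y'$ be the set of $j\in Y$ for which $Q_j$ is not heavy. By Lemma 1(c), the customers of $Y'$ served by one vehicle satisfy the assumptions of Lemma 2, with their service times as $s_j$. The resulting groups are robust, since (12) supplies the constraints (3) that start at $o$. So $Y'$ is covered by $qK$ robust sets.

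Let $Y''=Y\setminus Y'$. We may assume that $Y''$ is nonempty, and then (9) holds. By (11) and (12),
$$E(Q_j)\le b_j-(1+4\eta)U,\qquad j\in Y''. \tag{13}$$

*Step 2: layering a concurrent set.* Let $X\subseteq Y''$ be $2U$-concurrent. For $i,j\in X$, write $i\to j$ if some heavy walk $P$ from $i$ to $j$ has $a_i+T_\gamma(P)\le b_j$. By (9) and (11), such a walk satisfies
$$a_i+E(P)\le a_j-\eta U.$$
Suppose that $j_0\to j_1\to\dots\to j_p$, with repetitions allowed. By (10), the concatenation $P$ of the corresponding walks has
$$a_{j_0}+T(P)\le a_{j_p}-p\eta U+U\le a_{j_p}-2U,$$
which contradicts concurrency. So we can classify each $j\in X$ by the largest number of arrows in a sequence ending at $j$. This splits $X$ into at most $p$ layers, none of which contains an arrow.

*Step 3: delays on one layer.* Let $Z$ be a layer. Run the policy again. Leave each vehicle undelayed until it first serves a customer of $Z$, and apply the $\gamma$-rule to its walk from that point.

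Consider a vehicle whose first and last customers in $Z$ are $i$ and $j$. Lemma 1(b) gives $a_i+T_\gamma(P_{ij})\le b_j$. Since $Z$ contains no arrow, $P_{ij}$ is not heavy. By Lemma 1(c), Lemma 2 and (9), the customers of $Z$ on this vehicle split into at most $q$ groups in which (3) and (8) hold between customers.

Let $h$ be the first customer of a group. Follow $Q_h$, then the vehicle's walk from $h$, and mark only the group. For each member $j$ of the group, (10), (13) and (8) give
$$
\begin{aligned}
T(Q_hP_{hj})&\le E(Q_h)+t^\theta(P_{hj})+U\\
&\le b_h-(1+4\eta)U+(b_j-b_h+\eta U)+U\le b_j.
\end{aligned}
$$
So the constraints (3) that start at $o$ hold as well, and the group is robust. It follows that $X$ is covered by $pqK$ robust sets.

*Step 4: assembling.* By Proposition 2 with $L=2U$, the set $Y''$ has a fractional cover of value at most $168pqK$. Summing over the $M+2$ classes,
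$$F^*(\Gamma)\le(M+2)(q+168pq)K=O\big(\varepsilon^{-3}(1+\ln W)\big)K.$$
The bound on $F(\Gamma)$ follows from (4). ∎

**4.2. Below the threshold.**

*Proof of (b):* Since $m(1-W^{-1/m})$ tends to $\ln W$, we can choose an integer $m\ge1$ and $\beta\in(0,1)$ with
$$\beta\Gamma\big(1+m(1-W^{-1/m})\big)\ge B.$$
Put $v_s=W^{s/m}$ and $\mu=(1-\beta)\Gamma/n$. Customer $j\in\{1,\dots,n\}$ has the deadline $b_j=\Gamma W+(n-j)\mu$. The graph has four kinds of arcs, and only the first kind has nonzero deviations.

- A path from $o$ consists of stages $s=0,\dots,m$. Stage $s$ has $\lceil\Gamma\rceil$ arcs with nominal time $0$ and deviation $v_s$.
- An exit arc of time $\Gamma W-\beta\Gamma v_s$ leads from the end of stage $s$ to customer $1$.
- An arc of time $0$ leads from customer $j$ to customer $j+1$, for $j<n$.
- A direct arc of time $b_j$ leads from $o$ to each customer $j$.

The policy sends one vehicle along the path. It exits after the first stage $s$ at which the accumulated delay $S_s$ is at most $\beta\Gamma v_s$, and then serves everybody by time $\Gamma W$. Such a stage exists. Otherwise, with $S_{-1}=0$, the budget consumed would be
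$$\sum_{s=0}^m\frac{S_s-S_{s-1}}{v_s}=\frac{S_m}{v_m}+\sum_{s=0}^{m-1}\frac{S_s}{v_s}\big(1-W^{-1/m}\big)>B.$$

A fixed route that exits after stage $s$ can be delayed by $\Gamma v_s$. It then arrives no earlier than $\Gamma W+n\mu$, after every deadline. So a robust route that serves anybody uses a direct arc. As the deadlines strictly decrease, it serves only one customer. The nonempty robust sets are therefore exactly the singletons. ∎

**4.3. Heterogeneous fleets.** The assumption of identical vehicles cannot be dropped from Theorem 1(a), however large the fixed budget $B$ is.

**Example 1.** Let $\Gamma>1$. There are $m$ batches of $m$ customers, batch $r$ has the window $[3r,3r+1]$, and all nominal times are zero. A vehicle of the first type can go anywhere, but incurs a deviation of $1$ after each service. A vehicle of the second type is never delayed, but cannot move between batches.

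One vehicle of the first type attempts every batch. If customers remain at a deadline, a fresh vehicle of the second type serves them at that instant. This can happen only after a full unit of budget has been spent in that batch, so $\lfloor B\rfloor+1$ vehicles suffice.

A robust route of the first type serves at most two customers per batch, and one of the second type serves at most $m$ customers. Hence at least $\sqrt n/2$ fixed routes are needed, whatever their types.

## 5. Application to ship routing with port delays

We say that an instance has *port delays* if it has the following form. Each customer $j$ is joined to a non-customer node, its port, by one entering arc and one leaving arc, and has no other arcs. The leaving arc has deviation $d_j$, and all other deviations are zero.

Let $t_{ij}$ be the nominal shortest path distance. It satisfies the triangle inequality, and a shortest path passes through no other customer. Fixed routes can thus be taken to be elementary routes as in [1], with nominal times $t_{ij}$ and deviations $d_i$. Since no policy can avoid the uncertain arc of a customer that it serves and then leaves, the factor $1+\ln W$ disappears from the threshold.

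**Theorem 2.** *Consider an instance with port delays, and let $\Gamma\ge1$, $0<\varepsilon\le1$ and $B\ge(1+\varepsilon)\Gamma$. From any solution of the deterministic problem with $K_0$ routes, one can construct*
$$O\big(\varepsilon^{-3}\log(2\Gamma W)\big)\,\big(K_0+R(B)\big)$$
*robust routes that serve all customers. For rational data and fixed rational $\varepsilon$, this takes polynomial time. In particular,*
$$F(\Gamma)=O\big(\varepsilon^{-3}\log(2\Gamma W)\big)\,R(B).$$

**5.1. Wide and narrow windows.** Replace each $a_j$ by $\max\{a_j,t_{oj}\}$. This changes neither model, and the constraints (3) that start at $o$ now follow from the others.

Put $\eta=\varepsilon/5$. Call $j$ *wide* if $\ell_j\ge(1+\eta)^2\Gamma d_j$, and *narrow* otherwise. The *scale* of a narrow customer is the least $L\in\{1,2,4,\dots\}$ with $\ell_j<L$. Narrow customers have $d_j\ge1$ and $\ell_j<2\Gamma d_j$. So there are $O(\log(2\Gamma W))$ scales, and every customer of scale $L$ has $d_j\ge L/(4\Gamma)$.

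**Lemma 3.** *Under the assumptions of Theorem 2, let $X$ be a set of narrow customers of scale $L$ such that*
$$a_i+d_i+t_{ij}>a_j-4L\qquad\text{for all distinct } i,j\in X. \tag{14}$$
*Then $\sum_{j\in X}\min\{d_j,L\}=O(\varepsilon^{-3})\,L\,R(B)$.*

*Proof:* The proof is given in Appendix A. ∎

**5.2. Construction of the routes.**

*Proof of Theorem 2:* Let $s_j$ be the service times of the deterministic solution. Thus $s_i+t_{ij}\le s_j$ when $i$ precedes $j$ on one of its routes.

*Wide customers.* Round each nonzero $d_j$ up to the next power $\theta$ of $1+\eta$, and put $\theta=0$ if $d_j=0$. Then $\ell_j\ge(1+\eta)\Gamma\theta$. Shortcut a deterministic route to its wide customers with a given $\theta$. On the resulting walk $t^\theta=\bar t$, so Lemma 2 splits these customers into $O(1/\varepsilon)$ robust sets. In total this uses $O(\varepsilon^{-2}\log(2W))K_0$ routes.

*Blocks of narrow customers.* Fix a scale $L$ and divide its customers into three families:

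1. those with $d_j\ge L/4$;
2. those with $d_j<L/4$ and $s_j\le b_j-L/4$, for which we set $y_j=s_j$;
3. the others, for which we set $y_j=s_j-L/4$.

In families 2 and 3 we have $L>1$, hence $\ell_j\ge L/2$ and $a_j\le y_j\le b_j-L/4$.

In family 1, each customer forms a *block*. In each of families 2 and 3, scan the members along each deterministic route, and close a block as soon as its deviations add up to at least $L/4$. Only the final block of a route can have a smaller sum.

Write $g^-$ and $g^+$ for the first and last customers of a block $g$. A vehicle that reaches $g^-$ by time $a_{g^-}$ serves the block on time even if every delay is maximal. This is trivial in family 1. In the other families, service at $j$ starts by time $y_j+L/4$.

Within one family, define
$$g\prec h\quad\Longleftrightarrow\quad b_{g^+}+d_{g^+}+t_{g^+h^-}\le a_{h^-}.$$
Every block $h$ satisfies $a_{h^-}+t_{h^-h^+}\le b_{h^+}$ and $d_{h^+}>0$. With the triangle inequality, this makes $\prec$ a strict partial order. Each chain is a robust route.

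By Dilworth's theorem [11], the blocks can be partitioned into as many chains as there are elements in a largest antichain $\mathcal A$. Such a partition is found by bipartite matching. It remains to bound $|\mathcal A|$.

*Antichains.* In family 1, the customers of $\mathcal A$ satisfy (14), and each has $\min\{d_j,L\}\ge L/4$. Lemma 3 gives $|\mathcal A|=O(\varepsilon^{-3})R(B)$.

In families 2 and 3, discard the first and the last block of $\mathcal A$ on each deterministic route. Let $X$ be the union of the remaining blocks. Then
$$\sum_{j\in X}\min\{d_j,L\}\ge(|\mathcal A|-2K_0)L/4.$$
Take $i,j\in X$. Let $g$ be the first block of $\mathcal A$ on the route of $i$, and $h$ the last block of $\mathcal A$ on the route of $j$. Since $g\not\prec h$,
$$a_{h^-}<b_{g^+}+d_{g^+}+(y_i-y_{g^+})+t_{ij}+(y_{h^-}-y_j).$$
Each of $b_{g^+}-y_{g^+}$, $d_{g^+}$, $y_{h^-}-a_{h^-}$ and $y_i-a_i$ is less than $L$, and $y_j\ge a_j$. Hence (14) holds, and Lemma 3 gives $|\mathcal A|\le2K_0+O(\varepsilon^{-3})R(B)$.

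Summing over families and scales proves the first bound. The construction does not use the policy. The last assertion follows by taking $K_0=F(0)\le R(B)$. ∎

**5.3. Tightness.** The next proposition shows that the threshold for port delays is $B=\Gamma$, and that the bound can fail at the threshold itself. It also shows that $\log W$ is the right order for fixed $B>\Gamma\ge2$.

**Proposition 3.** *In each of the following cases there are instances with port delays and $R(B)=1$.*

*(a) If $B<\Gamma$, then $F(\Gamma)\ge n/(B+1)$, for any $n$ and with $W=1$.*

*(b) If $B=\Gamma=1$, then $F(\Gamma)\ge n/3$, for any $n$ and any $W>1$.*

*(c) If $B\ge\Gamma\ge2$, then $F(\Gamma)\ge\ln W/\ln(17B+9)$, for any $W$.*

*Proof:* The instances are given in Appendix B. ∎

## 6. Conclusion

For identical vehicles and the fleet size objective, the advantage of re-routing over fixed routes can be expressed in units of the uncertainty budget. The critical ratio between the two budgets is $1+\ln W$ for general travel times, and $1$ for port delays with $\Gamma\ge1$. Below it, re-routing can save a factor linear in the number of customers. Above it, with the budgets and $W$ fixed, the saving is at most logarithmic in general and at most constant for port delays.

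We have not optimized the constants. We do not know whether the factor $\ln n$ in Theorem 1(a), or the dependence on $\Gamma$ in Theorem 2, is necessary. Theorem 1 also leaves open the boundary case $B=(1+\ln W)\Gamma$ in the presence of release times. Travel costs are not controlled by our bounds, except in Proposition 1, where the fixed routes are those of one execution of the policy.

## Appendix A. Proof of Lemma 3

Fix a policy with $K=R(B)$ vehicles, and put $\gamma=(1+5\eta)\Gamma\le B$. To *attack* a set $Z$ means to delay each vehicle as much as possible after each of its services in $Z$, until it has consumed budget $\gamma$, and nowhere else.

Suppose that under this attack a vehicle serves $j_1,\dots,j_q\in Z$ in this order, with delays $z_1,\dots,z_{q-1}$ between them. Then
$$a_{j_1}+z_1+\dots+z_{q-1}+t_{j_1j_q}\le b_{j_q}. \tag{15}$$
If $q-1\ge\gamma$, these delays consume the whole budget $\gamma$. Otherwise $z_k=d_{j_k}$ for all $k<q$.

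**A.1. Large deviations.** Attack $Z=\{j\in X:d_j\ge5L/(\varepsilon\Gamma)\}$, and consider a vehicle with $q\ge2$. As $\gamma\ge1$, we have $z_1=d_{j_1}$. Then (14) and (15) give
$$z_2+\dots+z_{q-1}<5L.$$
If $q-1\ge\gamma$, this sum would be at least $(\gamma-1)\cdot5L/(\varepsilon\Gamma)\ge5L$. So $z_k=d_{j_k}$ for all $k<q$. Counting also the first and last customers, each vehicle contributes at most $7L$ to $\sum_{j\in Z}\min\{d_j,L\}$. The total is at most $7LK$.

**A.2. Small deviations.** Partition the other customers of $X$ into sets $X_D$ on which $D\le d_j<(1+\eta)D$. Here $D$ ranges over the numbers $(1+\eta)^mL/(4\Gamma)$, $m\ge0$, that are smaller than $5L/(\varepsilon\Gamma)$. On $X_D$ we have
$$\ell_j<(1+\eta)^3\Gamma D\le(1+4\eta)\Gamma D.$$

For $i,j\in X_D$, write $i\to j$ if $a_i+t_{ij}\le a_j-\eta\Gamma D$. By (14) and the triangle inequality, a sequence of $m$ arrows starting at $i$ satisfies
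$$m\eta\Gamma D<4L+d_i\le18\Gamma D.$$
So $X_D$ splits into at most $\lceil18/\eta\rceil$ layers, none of which contains an arrow.

Attack one layer. If some vehicle had $q-1\ge\gamma$, its delays in (15) would add up to at least $\gamma D=(1+5\eta)\Gamma D$. This would imply $j_1\to j_q$. Hence every vehicle has $q<\gamma+1\le3\Gamma$, and
$$\sum_{j\in X_D}d_j=O(\varepsilon^{-1})\,\Gamma DK.$$
The values of $D$ form a geometric sequence with sum $O(\varepsilon^{-2})L/\Gamma$. The total over all $D$ is therefore $O(\varepsilon^{-3})LK$. ∎

## Appendix B. Proof of Proposition 3

In all three instances, the arcs leaving $o$ and the arcs between customers and their ports have nominal time zero. Time is rescaled where needed so that the smallest nonzero deviation is $1$.

**B.1. Part (a).** Place $n$ customers at one port, with $d_j=1$ and window $[0,B]$. One vehicle serves them all under budget $B$. A robust route with $q$ customers needs $\min\{\Gamma,q-1\}\le B$, so $q\le B+1$.

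**B.2. Part (b).** Each customer $j\in\{1,\dots,n\}$ has its own port. The sailing time from port $i$ to port $j$ is $1$ if $i<j$ and $0$ if $i>j$. Let $H\ge6n+1$. Customer $j$ has the window $[2j,H]$ and $d_j=H-2j-1$. The ratio $d_1/d_n$ tends to $1$ as $H$ grows.

The policy serves $1,2,\dots$ in order and maintains the invariant
$$\tau+\beta d_i+1\le H,$$
where $i$ is the current customer, $\tau$ the current time and $\beta$ the remaining budget. The invariant holds whenever service starts at time $2i$, and it is preserved by the delay at $i$. After that delay there are two cases.

- If $\tau<2n$, then $\beta\ge1/2$, because all deviations are at least $4n$. The vehicle sails to $i+1$. This adds $1$ to $\tau$ and subtracts $2\beta\ge1$ from $\beta d_i$, so the invariant persists.
- If $\tau\ge2n$, all customers are released. The vehicle serves $n,n-1,\dots,i+1$, each by time $\tau+1+\beta d_i\le H$.

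Now consider a robust route. Its first customer $i$ has $a_i+d_i=H-1$, so at most one step increases the index. A step from $j$ down to $i$ must be the last one, since $a_j+d_i>H$. The route therefore has at most three customers.

**B.3. Part (c).** All customers are at one port. We construct instances $I_m$ with windows in $[0,H_m]$ that have two properties: one re-routed vehicle finishes all work, including delays, by time $H_m$, and at least $m+1$ robust routes are needed. The instance $I_0$ has $H_0=1$ and a single customer with window $[0,1]$ and no deviation.

Put $q=\lfloor2B\rfloor+1$, $D=5H_{m-1}$, $\lambda=3D/2+H_{m-1}$ and $H_m=q\lambda$. The instance $I_m$ consists of $q$ periods of length $\lambda$. Each period has a free slot of length $3D/2$, followed by a translated copy of $I_{m-1}$. We add a large number of new customers with deviation $D$ and window $[0,(q-1)\lambda+D/2]$.

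In each slot, the policy starts new customers one after another as long as at most $D/2$ of the slot has elapsed. It is therefore free in time for the next copy of $I_{m-1}$. If new customers remain after a slot, more than half a unit of budget was spent in that slot. Since $q/2>B$, all new customers are served.

Suppose that $m$ robust routes cover $I_m$. Without delays, every service time is a release time, and the number of distinct release times does not depend on the number of new customers. If there are enough new customers, some route therefore serves two of them at the same undelayed time $x\le(q-1)\lambda+D/2$.

Any customer $j$ on this route with $a_j>x$ comes after both. Since $\Gamma\ge2$, it must have $b_j\ge x+2D$. The first copy of $I_{m-1}$ that begins strictly after $x$ ends by time $x+\lambda+H_{m-1}<x+2D$. So the route serves none of its customers, and the other $m-1$ routes cover this copy. This contradicts the induction hypothesis.

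For $m\ge1$, the nonzero deviations of $I_m$ differ by a factor of at most $(17q/2)^{m-1}\le(17B+9)^{m-1}$. Taking $m=1+\lfloor\ln W/\ln(17B+9)\rfloor$ proves the claim. ∎
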